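# Opponent-Optimal Learning in Unknown Games with Correlated Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A player repeats a game whose reward function is unknown and has bounded RKHS norm. After each round she sees a noisy reward and her opponents' actions. Existing regret bounds for this model are set by the worst possible opponent. We give one algorithm, OA-MW, whose regret is set by the opponents actually faced, with no prior knowledge about them.

The benchmark is $R_T^*(q)$, the minimax regret of a player who is told that the opponents will draw their actions independently from $q$. For Matérn kernels and arbitrary adaptive opponents, OA-MW has regret $\tilde O(\sqrt T+R_T^*(\hat q))$, where $\hat q$ is the empirical distribution of their actions. We also compute this benchmark for every $q$, up to logarithmic factors and a $\sqrt T$ term. A similar guarantee holds for all product kernels. For every kernel, we prove a guarantee in terms of the opponents' unobserved mixed strategies, which is tight for the hardest subset of the player's actions.

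Diverse opponents turn out to make learning easier: in Matérn games the optimal exponent of $T$ decreases to the full information value $1/2$ as the number of randomizing opponents grows. No algorithm can adapt in this way without observing the opponents' actions.

## 1 Introduction

Commuters choosing routes and firms setting prices interact repeatedly, usually without knowing how their payoffs depend on what everyone does. They can often see what the others did, and they can expect similar outcomes to give similar payoffs. Sessa, Bogunovic, Kamgarpour and Krause [1] formalized this situation and proposed the no-regret algorithm GP-MW. Its guarantee depends on the information gain $\gamma_T$ of a kernel on joint actions. This guarantee is the same for all opponents, and it deteriorates as players are added.

For *known* games, the founding result of no-regret learning is a statement about each opponent separately. Hannan [2] showed that a player can do almost as well as if she had been told the empirical distribution of the opponents' actions in advance. In an *unknown* game, a player who is told this distribution must still learn her rewards, and the cost of doing so depends strongly on the distribution. Can a player who is told nothing, and who faces adaptive opponents, pay only that cost?

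This paper answers the question positively for Matérn kernels, and proves versions of the answer for all other kernels. The result also explains what observing the opponents is good for. In Matérn games it does not improve the worst-case exponent, but it is necessary for attaining the right exponent against each opponent.

| | GP-MW [1] | Kernelized Exp3 [4, 5] | OA-MW [this paper] |
|---|---|---|---|
| **Feedback** | reward + opponents' actions | reward | reward + opponents' actions |
| **Regret** | $T^{\frac12+\frac{d}{2\nu+d}}$ | $T^{\frac12+\frac{d_1}{2(2\nu+d_1)}}$ | $\sqrt T+R^*_T(\hat q)$ |
| **If $\hat q$ is spread over $D$ dimensions** | same | same | $T^{\frac12+\frac{d_1}{2(2\nu+d_1+D)}}$ (optimal) |

*Table 1: Regret bounds in Matérn-$\nu$ games, up to logarithmic factors. The player's action has dimension $d_1$ and the joint action has dimension $d$. The first column uses the value of $\gamma_T$ from [8].*

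**Related Work.** With $K$ actions, GP-MW has regret $O(\sqrt{T\log K}+\gamma_T\sqrt T)$. Li et al. [3] obtain $\tilde O(\sqrt{T\gamma_T})$ in a Bayesian version of the model. Iwazaki [4] and Zhang et al. [5] obtain $\tilde O(\sqrt{T\gamma_T})$ for adversarial kernel bandits, where no opponent is observed. The lower bounds of Scarlett et al. [6] and of Ma and Scarlett [7] nearly match this rate. In a game, they correspond to opponents who never change their action. None of these bounds improves when the opponents behave differently.

Other work lets the distribution of an uncontrolled variable enter the problem. Kirschner and Krause [9] reveal this distribution before each round. Oliveira et al. [10] use a model of it to optimize under input noise. Eldowa et al. [11] prove regret bounds in terms of a chi-squared capacity when outcome distributions are known. Here the distributions are hidden and adaptively chosen, and the opponents need not randomize at all. Smoothed online learning [12] also profits from a randomizing adversary, under full information. In contextual bandits [13], diverse contexts make learning harder, because the comparator depends on the context.

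Our analysis uses the information ratio of Russo and Van Roy [14], and is close in spirit to its adversarial versions [15, 16, 17, 18]. These give bounds in terms of a worst case over a specified class of environments. Our scores resemble those of feel-good Thompson sampling [19]. The gradient step resembles the online decorrelation of Deshpande et al. [20], and Lemma 1 is a simple result in online semidefinite programming [21].

**Contributions.**

- We propose OA-MW and bound its regret for every kernel and all adaptive opponents (Theorem 1).
- We prove a matching lower bound for every kernel and every mixed strategy, on the hardest subset of the player's actions (Theorem 2).
- For Matérn kernels, we show that adaptive opponents are no harder than stationary ones who announce the same action frequencies, and we compute the resulting rate (Theorem 3). This requires observing the opponents (Theorem 4).
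- We extend the frequency guarantee to all product kernels, with the hardest subsequence of play as the benchmark (Theorem 5).
- For robust Bayesian optimization with bounded perturbation densities, we obtain $\tilde O(\sqrt T)$ regret regardless of $\gamma_T$ (Corollary 1).

## 2 Problem Formulation

We take the viewpoint of one player. Her action set $\mathcal A$ has $K$ elements unless stated otherwise. The joint action of the other players lies in a measurable space $\mathcal B$. In round $t$ the outcome is $x_t=(a_t,b_t)$, and she earns $r(x_t)$ for a fixed unknown function $r$. Her regret after $T\ge2$ rounds is

$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T r(a,b_t)-\sum_{t=1}^T r(a_t,b_t).$$

**Feedback model.** After round $t$ the player observes $b_t$ and $y_t=r(x_t)+\epsilon_t$. Let $\mathcal F_{t-1}$ contain the history and any private information of the opponents. Given $\mathcal F_{t-1}$, the actions $a_t\sim p_t$ and $b_t\sim q_t$ are independent. Given $\mathcal F_{t-1}$ and $x_t$, the noise $\epsilon_t$ is 1-sub-Gaussian.

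The mixed strategy $q_t$ is never revealed, and may depend on $r$ and on the entire history. We may always include $b_t$ in $\mathcal F_{t-1}$. Hence **every upper bound below also holds with $q_t$ replaced by the point mass $\delta_{b_t}$.**

**Regularity assumption on rewards.** Let $k$ be a known measurable kernel on $\mathcal A\times\mathcal B$ with $k(x,x)\le1$, separable RKHS $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. We assume $\|r\|\le1$, so $|r|\le 1$. For a norm bound $B$ and noise level $\sigma$, divide the rewards by $\max\{B,\sigma\}$.

For $h\in\mathcal H$ and distributions $p$ on $\mathcal A$ and $q$ on $\mathcal B$, write

$$h(a,q)=\int h(a,b)\,q(db),\qquad \|h\|_{p,q}^2=\iint h(a,b)^2\,p(da)\,q(db).$$

The operator $v\mapsto\langle h,v\rangle h$ is denoted by $hh^*$.

**Benchmark.** For $S\subseteq\mathcal A$, let

$$R_n^*(q,S)=\inf_{\text{algorithm}}\ \sup_{\|r\|\le1}\mathbb E\,R(n)$$

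in the game with action set $S$, standard Gaussian noise, and $b_1,\dots,b_n$ drawn independently from $q$. The algorithm knows $q$ and receives the feedback above. Set

$$R_n^*(q)=R_n^*(q,\mathcal A),\qquad \bar R_n^*(q)=\max_{\emptyset\ne S\subseteq\mathcal A}R_n^*(q,S).$$

For a set $I$ of rounds, $\hat q_I$ is the empirical distribution of $(b_t)_{t\in I}$, and $\hat q=\hat q_{[T]}$.

## 3 The OA-MW Algorithm

Opponent-adaptive multiplicative weights (OA-MW) keeps a score $s(a)$ and a candidate reward function $g^a$ for each action $a$. The candidate is trained to make $a$ look good against the opponents' past actions, while agreeing with the other candidates at the observed outcomes. Thus optimism applies to the *cumulative* reward of $a$, through a single function of bounded norm. GP-MW instead adds a separate confidence width in every round.

---

**Algorithm 1: OA-MW**

**Input:** $\mathcal A$, $k$, $T$, $\delta\in(0,1)$. Set $L=\lceil\log_2(2KT/\delta)\rceil$, $\kappa=1/128$, and $\eta=\frac14\min\{1,\sqrt{L/T}\}$.

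Each epoch starts with $s(a)=0$ and $g^a=0$ for all $a$, and with subspaces $V_1=\dots=V_L=\{0\}$ of $\mathcal H$.

**For** $t=1,\dots,T$:

1. Set $p_t(a)\propto e^{s(a)}$, $\ \bar g=\sum_a p_t(a)g^a$, and $G_t=\sum_a p_t(a)\,g^a(g^a)^*$.
2. For $j=1,\dots,L$ in order, compress $G_t$ to $V_j^\perp$. Let $E_{t,j}$ be the span of the eigenvectors of this compression with eigenvalue above $2^{-j}$, and add $E_{t,j}$ to each of $V_j,\dots,V_L$. Then let $P_t$ be the orthogonal projector onto $E_{t,1}+\dots+E_{t,L}$.
3. Play $a_t\sim p_t$. Observe $b_t$ and $y_t$.
4. For every $a$, set $u_t^a=g^a(x_t)-\bar g(x_t)$ and
$$\xi_t^a=\eta\big(g^a(a,b_t)-g^a(x_t)\big)+\kappa u_t^a\big(y_t-\bar g(x_t)\big)-\tfrac\kappa2(u_t^a)^2-\tfrac\kappa2\|P_tg^a\|^2,$$
$$z_t^a=\eta\big(\phi(a,b_t)-\phi(x_t)\big)-\kappa u_t^a\phi(x_t)-\kappa P_tg^a .$$
5. For every $a$, add $\xi_t^a$ to $s(a)$, and replace $g^a$ by the projection of $g^a+z_t^a$ onto the unit ball.
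6. If $\max_a s(a)>5L$, halve $\eta$ and start a new epoch.

---

Step 2 charges the candidates for directions of $\mathcal H$ that they have not used before. This enforces that all rounds share one norm budget. All computations take place in the span of the features $\phi(a,b_t)$, so they use $\mathrm{poly}(K,T)$ kernel evaluations and matrix operations of size at most $KT$.

To state the guarantee, define for a positive semidefinite operator $M$

$$\Gamma(q,M)=\sup_{p}\sum_a p(a)\sup_{h\in\mathcal H}\Big[2h(a,q)-\|h\|_{p,q}^2-\langle h,Mh\rangle\Big],\qquad \Gamma_T(q)=\Gamma(q,\mathrm{Id}/T).\tag{1}$$

For $M=\mathrm{Id}/T$, the inner supremum is $T$ times the Gaussian process posterior variance of $r(a,q)$ after $T$ observations allocated according to $p\otimes q$. Dividing the prior precision unevenly among the rounds, in hindsight, gives

$$\mathcal D=\inf\Big\{\sum_{t=1}^T\Gamma(q_t,M_t)\ :\ M_t\succeq0,\ \sum_{t=1}^TM_t\preceq \mathrm{Id}\Big\}.$$

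All theorems are proved in the supplementary material.

**Theorem 1.** *For every kernel, every $r$ with $\|r\|\le1$, and all adaptive opponents, OA-MW satisfies with probability at least $1-\delta$*

$$R(T)\le400\sqrt{L\,(T+X)},\qquad X=\min\Big\{\sum_{t=1}^T\Gamma_T(q_t),\ 6L\,\mathcal D\Big\}.$$

The proof has two parts. The gradient step makes $s(a)/\eta$ an upper bound on the regret against $a$, up to $2L/\eta$. The multiplicative weights step keeps all scores below $4L+O(\eta^2X)$. Since the scores are observable, the learning rate can be tuned although $X$ is unknown.

The bracket in (1) is linear in $(q,M)$. Therefore

$$\Gamma\Big(q,\int M(b)\,q(db)\Big)\le\int\Gamma(\delta_b,M(b))\,q(db).\tag{2}$$

Moreover, $\Gamma_T(\delta_b)$ is the usual effective dimension of $k$ on $\mathcal A\times\{b\}$, which is at most $4\gamma_T$ [4, Section 3]. So the bound never exceeds $O(\sqrt{LT(1+\gamma_T)})$. The next result shows that $\Gamma_T(q)$ is the right measure of difficulty for each $q$.

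**Theorem 2.** *For every kernel and every distribution $q$,*

$$T\,\Gamma_T(q)\le T+5\ln T\,\big(4\bar R^*_T(q)+3\sqrt T\big)^2 .$$

*Consequently, against any adaptive opponents, OA-MW satisfies with probability at least $1-\delta$*

$$R(T)=O\bigg(\sqrt{L\ln T}\,\Big(T+\frac1T\sum_{t=1}^T\bar R_T^*(q_t)^2\Big)^{1/2}\bigg).$$

Thus hiding their mixed strategies and changing them adaptively gains the opponents only logarithmic factors and the $\sqrt T$ term. That term is in general unavoidable even in a known game.

### The case of continuous action sets

Suppose $\mathcal A=[0,1]^{d_1}$ and $\|\phi(a,b)-\phi(a',b)\|\le C\|a-a'\|^\theta$ for some $\theta>0$. Running OA-MW on a grid of mesh $T^{-1/\theta}$ adds $O(1)$ to the regret and gives $L=O(\ln(T/\delta))$. Matérn kernels satisfy this condition with $\theta=\min\{\nu,1/2\}$.

## 4 Applications

We now evaluate Theorem 1 for Matérn kernels, for product kernels, and for robust Bayesian optimization. In the first two cases the guarantee depends only on the actions that the opponents realize, and the benchmark uses the player's full action set.

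### 4.1 Repeated Matérn games

Let $\mathcal A=[0,1]^{d_1}$, $\mathcal B=[0,1]^{d_2}$ and $d=d_1+d_2$, with $d_1,d_2\ge1$. Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$. Constants may depend on $\nu$, $d$ and the lengthscale.

Let $\mu$ be a measure on $\mathcal B$ of total mass $T$. Call a dyadic cube $U\subseteq\mathcal B$ of side $\ell$ *crowded* if $\mu(U)>\ell^{-(2\nu+d_1)}$. Let $\ell_\mu(b)$ be the side of the largest uncrowded dyadic cube containing $b$, and define

$$H(\mu)=\int\ell_\mu(b)^{-d_1}\,\mu(db).$$

**Theorem 3.**

*(a) Against any adaptive opponents, OA-MW satisfies with probability at least $1-\delta$*
$$R(T)\le C\ln(T/\delta)\sqrt{H\big(\textstyle\sum_tq_t\big)}.$$

*(b) For every distribution $q$ on $\mathcal B$,*
$$\sqrt{H(Tq)}\le C\sqrt{\ln T}\,\big(\sqrt T+R_T^*(q)\big).$$

*(c) Against any adaptive opponents, OA-MW satisfies with probability at least $1-\delta$*
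$$R(T)\le C\ln^{3/2}(T/\delta)\,\big(\sqrt T+R^*_T(\hat q)\big).$$

Parts (a) and (b) determine $\sqrt T+R_T^*(q)$ up to logarithmic factors, with no assumption on $q$. Part (c) is the analogue of Hannan's theorem for unknown games.

For explicit rates, let $D\in[0,d_2]$ and

$$\alpha_D=\frac12+\frac{d_1}{2(2\nu+d_1+D)} .$$

Fix a constant $C_0\ge1$, and let $\ell$ be the largest dyadic number not exceeding $(C_0T)^{-1/(2\nu+d_1+D)}$. Suppose that $\hat q$, or the average of the $q_t$, gives mass at most $C_0\ell^D$ to each dyadic cube of side $\ell$. Then none of these cubes is crowded, so $H=O(T^{2\alpha_D})$ and $R(T)=\tilde O(T^{\alpha_D})$. The uniform distribution on a $D$-dimensional face of $\mathcal B$ has $H\asymp T^{2\alpha_D}$, so by (b) this exponent is optimal for each integer $D$.

The case $D=0$ is the worst-case rate. Opponents who randomize with a bounded joint density have $D=d_2$, and $\alpha_{d_2}$ decreases to $1/2$ as opponents are added. Deterministic opponents who sweep evenly through $\mathcal B$ give the same rate, in whatever order they do so.

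Such adaptation is impossible from rewards alone.

**Theorem 4.** *Fix $\alpha\in(0,\alpha_0)$, let $T$ be large enough, and let the noise be standard Gaussian. Consider an algorithm that does not observe the opponents' actions. Suppose its expected regret against i.i.d. uniform opponents is at most $T^\alpha$ whenever $\|r\|\le1$. Then for some $r$ with $\|r\|\le1$, its expected regret against opponents who always play $b=0$ is at least*

$$c\,T^{1-\alpha\nu/(\nu+d_1)},$$

*and this exponent is strictly larger than $\alpha_0$.*

Taking $\alpha\in(\alpha_{d_2},\alpha_0)$ shows that every reward-only algorithm is polynomially worse than OA-MW against one of these two opponents.

### 4.2 Composite kernels

Let $k((a,b),(a',b'))=k_1(a,a')\,k_2(b,b')$, where $k_1$ and $k_2$ are arbitrary kernels bounded by 1. This covers the squared exponential kernel and the movie recommendation model of [1].

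**Theorem 5.** *There is an absolute constant $C$ such that, for every product kernel and all adaptive opponents, OA-MW satisfies with probability at least $1-\delta$*

$$R(T)\le CL\,(\ln T)^{5/2}\Big(\sqrt T+\max_{\emptyset\ne I\subseteq[T]}R^*_{|I|}(\hat q_I)\Big).$$

In words, the opponents are no harder than the hardest part of their own play, resampled independently and announced in advance.

### 4.3 OA-MW and robust Bayesian optimization

Let $\mathcal A,\mathcal B\subseteq[0,1]^{d_1}$ and $k((a,b),(a',b'))=k_0(a+b,a'+b')$. The opponent now perturbs the point at which an unknown function is evaluated.

**Corollary 1.** *Suppose every $q_t$ has a Lebesgue density bounded by $\Lambda$. Then for every kernel $k_0$, with probability at least $1-\delta$,*
$$R(T)\le400\sqrt{LT(1+2^{d_1}\Lambda)}.$$

*Proof.* Each $h\in\mathcal H$ has the form $F(a+b)$. Identify $q$ with its density and put $m(z)=\sum_ap(a)q(z-a)$. For $p(a)>0$, maximizing over $F(z)$ pointwise bounds the inner supremum in (1) by $\int q(z-a)^2/m(z)\,dz$. The $p$-average of this integrand is at most $\Lambda$ and vanishes outside $[0,2]^{d_1}$. Hence $\Gamma_T(q)\le2^{d_1}\Lambda$, and Theorem 1 applies. ∎

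The algorithm knows neither $\Lambda$ nor the densities, which the opponent may choose adaptively.

## 5 Conclusions

The difficulty of an unknown game depends on the opponents, and one algorithm can adapt to it by watching their actions. In Matérn games it matches, up to logarithmic factors and a $\sqrt T$ term, the best player who faces the same action frequencies in stationary form and knows them beforehand.

Optimality is per opponent and worst-case over rewards. For kernels other than Matérn and product kernels, we proved it only in terms of mixed strategies and the hardest subset of actions. The logarithmic factors are not optimized. As with GP-MW, the running time on continuous action sets is exponential in $d_1$.

---

# Supplementary Material

## A Proof of Theorem 1

Note that $L\ge2$, $\eta\le1/4$ and $\eta^2T\le L/16$. In Lemmas 1–3, sums over $t$ run over an arbitrary initial segment of one epoch, and $s(a)=\sum_t\xi_t^a$ is the score at the end of that segment. We write $g_t^a$ and $\bar g_t$ for the values in step 1 of round $t$, and abbreviate

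$$\Delta_t^a=g_t^a(a,b_t)-g_t^a(x_t),\qquad w_t^a=\|P_tg_t^a\|.$$

Then $|\Delta^a_t|\le2$, $|u_t^a|\le2$ and $w_t^a\le1$.

The first lemma shows that the projectors compete with every allocation $(M_t)$ chosen in hindsight.

**Lemma 1.** *We have $\sum_tP_t\preceq L\cdot\mathrm{Id}$. Moreover, for all $M_t\succeq0$ with $\sum_tM_t\preceq\mathrm{Id}$,*

$$\sum_t\operatorname{tr}(M_tG_t)\le(L+1)\Big(4\sum_t\operatorname{tr}(P_tG_t)+1\Big).$$

*Proof.* The subspaces stay nested: $V_1\subseteq\dots\subseteq V_L$. When $E_{t,j}$ is created it is orthogonal to $V_j$, which contains $E_{t,i}$ for $i<j$ and $E_{t',j}$ for $t'<t$. So $P_t$ is the sum of the projectors onto the $E_{t,j}$. For each fixed $j$, these projectors sum over $t$ to at most $\mathrm{Id}$. This proves the first claim.

Let $n_j=\sum_t\dim E_{t,j}$, and take the $V_j$ at the end of the segment. Then

$$\sum_t\operatorname{tr}(P_tG_t)\ge\sum_j2^{-j}n_j,\qquad \dim V_j\le\sum_{i\le j}n_i .$$

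Put $V_0=\{0\}$. For every $t$ and $0\le j\le L$, the compression of $G_t$ to $V_j^\perp$ has norm at most $2^{-j}$. For $j=0$ this follows from $\operatorname{tr}G_t\le1$. For $j\ge1$ it holds after step 2 of round $t$, and $V_j$ only grows afterwards.

Let $Q_j$ project onto $V_j\cap V_{j-1}^\perp$ for $j\le L$, and let $Q_{L+1}$ project onto $V_L^\perp$. These projectors sum to $\mathrm{Id}$. By Cauchy–Schwarz,

$$\frac{G_t}{L+1}\preceq\sum_{j\le L+1}Q_jG_tQ_j\preceq\sum_{j\le L}2^{1-j}Q_j+Q_{L+1}G_tQ_{L+1}.$$

The last operator has rank at most $K$ and norm at most $2^{-L}$. Hence

$$\frac1{L+1}\sum_t\operatorname{tr}(M_tG_t)\le\sum_{j\le L}2^{1-j}\dim V_j+TK2^{-L}\le4\sum_j2^{-j}n_j+1. \qquad∎$$

**Lemma 2 (Scores bound the regret).** *Fix an epoch and an action $a$. With probability at least $1-e^{-L}$, every initial segment satisfies*

$$\eta\sum_t\big(r(a,b_t)-r(x_t)\big)\le s(a)+2L.$$

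*Proof.* Drop the superscript $a$. Projection onto the unit ball does not increase the distance to $r$, and $g$ starts at $0$. Telescoping $\|g_t-r\|^2$ gives

$$\sum_t\langle r-g_t,z_t\rangle\le\frac12+\frac12\sum_t\|z_t\|^2\le\frac12+\sum_t\Big(6\eta^2+\frac32\kappa^2(u_t^2+w_t^2)\Big).$$

Using $r(x_t)=y_t-\epsilon_t$ and $g_t(x_t)=u_t+\bar g_t(x_t)$, the definitions of $z_t$ and $\xi_t$ give the identity

$$\eta\big(r(a,b_t)-r(x_t)\big)=\langle r-g_t,z_t\rangle+\xi_t-\frac\kappa2(u_t^2+w_t^2)-\kappa u_t\epsilon_t+\kappa\langle P_tr,P_tg_t\rangle .$$

By Lemma 1,

$$\sum_t\langle P_tr,P_tg_t\rangle\le\sum_t\Big(\|P_tr\|^2+\frac{w_t^2}4\Big)\le L+\frac14\sum_tw_t^2.$$

The process $\exp\big(-\sum_t(\kappa u_t\epsilon_t+\kappa^2u_t^2/2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$, all segments satisfy $-\kappa\sum_tu_t\epsilon_t\le L+\frac{\kappa^2}2\sum_tu_t^2$.

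Now sum the identity over $t$. The coefficient of $u_t^2$ is $2\kappa^2-\kappa/2<0$, and that of $w_t^2$ is $\frac32\kappa^2-\kappa/4<0$. What remains is $s(a)+\frac12+6\eta^2T+\kappa L+L\le s(a)+2L$. ∎

**Lemma 3 (Scores grow slowly).** *Fix an epoch. With probability at least $1-e^{-L}$, every initial segment satisfies*
$$\max_as(a)\le4L+128\eta^2X.$$

*Proof.* Integrating out the noise gives $\mathbb E[e^{\xi_t^a}\mid\mathcal F_{t-1},x_t]\le e^{\zeta}$, where, omitting indices,

$$\zeta=\eta\Delta+\kappa u\,\big(r(x_t)-\bar g_t(x_t)\big)-\frac{\kappa(1-\kappa)}2u^2-\frac\kappa2w^2 .$$

We have $|\zeta|\le2\eta+3\kappa|u|+\kappa w/2\le1$. Hence $e^\zeta\le1+\zeta+\zeta^2$ and $\zeta^2\le12\eta^2+27\kappa^2u^2+\kappa^2w^2$. With $\kappa=1/128$ this gives

$$e^\zeta\le1+12\eta^2+\eta\Delta+\kappa u\,\big(r(x_t)-\bar g_t(x_t)\big)-\frac\kappa4(u^2+w^2).$$

Let $h_t^a=g_t^a-\bar g_t$. Since $x_t\sim p_t\otimes q_t$,

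$$\sum_ap_t(a)u_t^a=0,\qquad \mathbb E\Big[\sum_ap_t(a)\Delta_t^a\,\Big|\,\mathcal F_{t-1}\Big]=\sum_ap_t(a)\,h_t^a(a,q_t).$$

Therefore $\mathbb E[\sum_ap_t(a)e^{\xi_t^a}\mid\mathcal F_{t-1}]\le e^{\psi_t}$, where

$$\psi_t=12\eta^2+\sum_ap_t(a)\Big[\eta h_t^a(a,q_t)-\frac\kappa4\|h_t^a\|_{p_t,q_t}^2\Big]-\frac\kappa4\operatorname{tr}(P_tG_t).$$

Round $t$ multiplies $\sum_ae^{s(a)}$ by $\sum_ap_t(a)e^{\xi_t^a}$. So $\frac1K\sum_ae^{s(a)-\sum_t\psi_t}$ is a supermartingale starting at 1. By Ville's inequality, with probability at least $1-e^{-L}$, all segments satisfy

$$\max_as(a)\le\ln K+L+\sum_t\psi_t\le 2L+\sum_t\psi_t.\tag{3}$$

The rest of the argument is deterministic. Let $0<\beta\le\kappa/4$ and $M_t\succeq 0$. Apply (1) with $p=p_t$ and $h=(2\beta/\eta)h_t^a$, and use $\sum_ap_t(a)h_t^a(h_t^a)^*\preceq G_t$. This yields

$$\psi_t\le12\eta^2+\frac{\eta^2}{4\beta}\Gamma(q_t,M_t)+\beta\operatorname{tr}(M_tG_t)-\frac\kappa4\operatorname{tr}(P_tG_t).$$

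We make two choices.

- For $M_t=\mathrm{Id}/T$ and $\beta=\kappa/4$, the trace terms sum to at most 1, and $1/(4\beta)=128$.
- For any allocation feasible in $\mathcal D$ and $\beta=\kappa/(16(L+1))$, the trace terms sum to at most 1 by Lemma 1, and $1/(4\beta)\le128\cdot6L$.

Since $\Gamma\ge0$, the sum of the $\Gamma$ terms can be extended to all $T$ rounds. Thus $\sum_t\psi_t\le\frac34L+1+128\eta^2X$, and (3) finishes the proof. ∎

We can now prove Theorem 1. If $T<L$, the bound follows from $R(T)\le2T$, so assume $T\ge L$. There are at most $T$ epochs, and each starts at a stopping time. Hence Lemmas 2 and 3 hold for all epochs and actions with probability at least $1-(K+1)Te^{-L}\ge1-\delta$.

Before the last round of an epoch, all scores are at most $5L$. By Lemma 2, the regret of the epoch against any action is at most $7L/\eta+2\le8L/\eta$. Summing the geometric series gives $R(T)\le16L/\eta_*$, where $\eta_*$ is the learning rate of the last epoch.

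By Lemma 3, a restart can occur only if $128\eta^2X>L$. Therefore

$$\frac1{\eta_*}\le\max\Big\{4\sqrt{T/L},\ 2\sqrt{128X/L}\Big\},$$

and $R(T)\le400\sqrt{L(T+X)}$. ∎

## B Proof of Theorem 2

The following change-of-measure argument is of the kind used in [6, 7]. It applies to finite action sets and to the continuous action set of Section 4.1.

**Lemma 4.** *Let $\rho=4R_n^*(q,S)+3\sqrt n$. There is a distribution $p$ on $S$ such that for all $a\in S$ and $h\in\mathcal H$,*

$$n\,h(a,q)\le\rho\,\big(\|h\|^2+n\|h\|_{p,q}^2\big)^{1/2}.$$

*Proof.* Take an algorithm whose worst-case expected regret is $R\le R_n^*(q,S)+\sqrt n/4$. Let $\mathbb P_0$ be the law of the interaction when $r=0$, and let $p$ be the expected empirical distribution of the player's actions under $\mathbb P_0$.

By homogeneity, assume $\|h\|^2+n\|h\|_{p,q}^2=1$. Put $Z=\sum_t\int h(a_t,b)^2q(db)$, so that $\mathbb E_0Z\le1$. For $r=h/2$ we have $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_r)=\mathbb E_0Z/8\le1/8$. The Markov and Pinsker inequalities give $\mathbb P_r(Z\le4)\ge\frac34-\frac14=\frac12$.

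On the event $\{Z\le 4\}$, Cauchy–Schwarz gives $\sum_th(a_t,q)\le2\sqrt n$. The pseudo-regret $\sum_t[\max_{a'\in S}r(a',q)-r(a_t,q)]$ is always nonnegative, and its mean is at most $R$. Hence $R\ge\frac14\big(nh(a,q)-2\sqrt n\big)$, which is the claim. ∎

To prove Theorem 2, put $\rho=4\bar R_T^*(q)+3\sqrt T$. Fix a distribution $p^0$ on $\mathcal A$. For $p=p^0$ and $M=\mathrm{Id}/T$, the inner supremum in (1) equals

$$v(a)=\max_{h\ne0}\frac{T\,h(a,q)^2}{\|h\|^2+T\|h\|_{p^0,q}^2}\in[0,T].$$

Fix $\lambda\ge1$ such that $S_0=\{a:v(a)\ge\lambda\}$ has mass $w=p^0(S_0)>0$, and let $\pi=p^0(\cdot\mid S_0)$. For each $a\in S_0$, choose $h_a$ with

$$\|h_a\|^2+T\|h_a\|_{p^0,q}^2=1,\qquad Th_a(a,q)\ge\sqrt{T\lambda}.$$

We discard the actions that are too informative about these functions. Define

$$c(a')=T\,\mathbb E_{a\sim\pi}\int h_a(a',b)^2\,q(db),\qquad S=\{a'\in S_0:c(a')\le2/w\}.$$

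Since $\pi\le p^0/w$, we have $\mathbb E_\pi c\le1/w$, and so $\pi(S)\ge1/2$.

Let $p$ be the distribution on $S$ given by Lemma 4. Then

$$\mathbb E_{a\sim\pi(\cdot\mid S)}\,T\|h_a\|_{p,q}^2\le2\,\mathbb E_pc\le4/w .$$

So some $a\in S$ has $\|h_a\|^2+T\|h_a\|^2_{p,q}\le5/w$. Lemma 4 now gives $T\lambda\le5\rho^2/w$, that is, $p^0(v\ge\lambda)\le5\rho^2/(T\lambda)$.

Integrating over $\lambda\in[1,T]$ gives $\mathbb E_{p^0}v\le1+5\rho^2\ln T/T$. As $p^0$ was arbitrary, the first claim follows. Substituting it into Theorem 1 gives the second. ∎

## C Proof of Theorem 3

Let $\tau=\nu+d/2$. The space $\mathcal H$ is the Sobolev space $H^\tau([0,1]^d)$ with an equivalent norm [22, Chapter 10]. Let $\mathcal E_Q(h)$ be the squared Sobolev–Slobodeckij seminorm of order $\tau$ on $Q$. We use three standard facts.

- **(S1)** The quadratic form $\mathcal E_Q$ is increasing in $Q$, and $\sum_Q\mathcal E_Q(h)\le C\|h\|^2$ for disjoint boxes $Q$.
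- **(S2)** On a cube $Q$ of side $\ell$, there is a polynomial of degree less than $\tau$ within uniform distance $C\ell^\nu\mathcal E_Q(h)^{1/2}$ of $h$. This is the Bramble–Hilbert lemma [23], combined with the Sobolev embedding and scaling.
- **(S3)** Fix a smooth $\Psi$ with $0\le\Psi\le1$, equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. For a dyadic cube $Q$, let $\Psi_Q$ be its scaled translate that equals 1 on $Q$. Any $m$ distinct dyadic cubes of side $\ell$ satisfy $\|\sum_Q\Psi_Q\|^2\le Cm\ell^{-2\nu}$.

To see (S3), note that at unit scale the squared $H^{\lceil\tau\rceil}$ norm is $O(m)$ by bounded overlap. Rescaling multiplies the squared $H^\tau$ norm by at most $\ell^{d-2\tau}$.

For a dyadic cube $Q$, let $Q^+$ be the union of $Q$ and the adjacent cubes of the same side.

**Part (a).** Let $\mu=\sum_tq_t$. The maximal uncrowded cubes form a finite partition of $\mathcal B$. For $b$ in such a cube $U$ of side $\ell$, define $M(b)$ by

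$$\langle h,M(b)h\rangle=c\,\ell^{2\nu+d_1}\,\mathcal E_{\mathcal A\times U}(h).$$

Since $\mu(U)\ell^{2\nu+d_1}\le1$, (S1) gives $\int M\,d\mu\preceq\mathrm{Id}$ for a small constant $c$. So $M_t=\int M\,dq_t$ is feasible in $\mathcal D$. We claim that

$$\Gamma(\delta_b,M(b))\le C\ell^{-d_1}.\tag{4}$$

Given (4), inequality (2) yields $\mathcal D\le CH(\mu)$. Since $H(\mu)\ge T$, part (a) then follows from Theorem 1.

To prove (4), fix a distribution $p$ on the grid and functions $h_a\in\mathcal H$. Put $e_a=C\ell^\nu\mathcal E_{\mathcal A\times U}(h_a)^{1/2}$, with the constant from (S2). Then $\langle h_a,M(b)h_a\rangle=\lambda e_a^2$, where $\lambda=c'\ell^{d_1}$.

Consider a dyadic cube $W\subseteq\mathcal A$ of side $\ell$ with $w=p(W)>0$. Let $a,a'$ be independent with law $p(\cdot\mid W)$, and set

$$Y^2=\mathbb E\,h_a(a',b)^2,\qquad e^2=\mathbb E\,e_a^2 .$$

By (S1) and (S2), $h_a(\cdot,b)$ is within $e_a$ of a polynomial $f_a$ on $W$. These polynomials lie in a space of constant dimension $N$. Expanding them in an orthonormal basis of that space in $L^2(p(\cdot\mid W))$ and applying Cauchy–Schwarz, as in [14], gives

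$$\mathbb Ef_a(a)\le\big(N\,\mathbb Ef_a(a')^2\big)^{1/2}\le\sqrt N\,(Y+e).$$

Thus $\mathbb E\,h_a(a,b)\le\sqrt N(Y+2e)$. Also $\mathbb E\|h_a\|^2_{p,\delta_b}\ge wY^2$. The actions in $W$ therefore contribute to (1) at most

$$w\big[2\sqrt N\,Y+4\sqrt N\,e-wY^2-\lambda e^2\big]\le N+4Nw/\lambda .$$

Summing over the $\ell^{-d_1}$ cubes $W$ proves (4).

**Part (b).** Let $\mu=Tq$, and take $p$ and $\rho$ from Lemma 4 with $n=T$ and $S=\mathcal A$. Fix a dyadic $\ell$ for which the family $\mathcal U$ of crowded cubes of side $\ell$ is nonempty. Let $m_\ell$ be their total $\mu$-mass. Then $|\mathcal U|\le m_\ell\,\ell^{2\nu+d_1}$.

Every uncrowded cube of side $\ell$ is lighter than every crowded one, so $\mu(\bigcup_{U\in\mathcal U}U^+)\le Cm_\ell$. By averaging, some dyadic cube $W\subseteq\mathcal A$ of side $\ell$ has $p(W^+)\le3^{d_1}\ell^{d_1}$.

Let $h=\sum_{U\in\mathcal U}\Psi_{W\times U}$. This function takes values in $[0,3^d]$ and vanishes outside $W^+\times\bigcup_U U^+$. For $a\in W$, these observations and (S3) give

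$$Th(a,q)\ge m_\ell,\qquad\|h\|^2\le Cm_\ell\ell^{d_1},\qquad T\|h\|_{p,q}^2\le Cm_\ell\ell^{d_1}.$$

Lemma 4 yields $m_\ell\ell^{-d_1}\le C\rho^2$.

The unit cube is crowded because $T\ge2$. So every $b$ lies in a crowded cube of side $2\ell_\mu(b)$. Crowded cubes occur at only $O(\ln T)$ scales. Hence

$$H(\mu)\le\sum_\ell m_\ell(\ell/2)^{-d_1}\le C\rho^2\ln T.$$

**Part (c).** Apply (a) with $q_t=\delta_{b_t}$, and then (b) with $q=\hat q$. ∎

## D Proof of Theorem 4

We follow the argument of Locatelli and Carpentier [24] against adaptation to unknown smoothness.

Let $\mathcal A_+$ be the set of actions whose first coordinate is at least $1/2$. Fix a smooth $\omega:\mathcal A\to[0,1]$ with $\omega(0)=1$ that vanishes on $\mathcal A_+$. For a dyadic $\ell\le1/4$, put $\varepsilon=c\ell^\nu$, and let $U$ be the dyadic cube of side $\ell$ containing $b=0$.

At least $\ell^{-d_1}/4$ dyadic cubes $W$ of side $\ell$ satisfy $W^+\subseteq\mathcal A_+$. For these, define

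$$r_0(a,b)=\varepsilon\,\omega(a),\qquad r_W=r_0+2\varepsilon\,\Psi_{W\times U}.$$

By (S3), all these functions have norm at most 1 if $c$ is small.

Under $r_0$, the law $\mathbb P_0$ of the algorithm's actions and observations does not depend on the opponents. Let $Z$ be the number of plays in $\mathcal A_+$. The guarantee against uniform opponents gives $\mathbb E_0Z\le T^\alpha/\varepsilon$. So for some $W$, the expected number of plays in $W^+$ is at most $C\ell^{d_1}T^\alpha/\varepsilon$.

Let $\mathbb P_W$ be the law under $r_W$ when the opponents always play $0$. Then

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_W)\le2\varepsilon^2\cdot C\ell^{d_1}T^\alpha/\varepsilon\le C'\ell^{\nu+d_1}T^\alpha .$$

Choose the largest dyadic $\ell\le1/4$ that makes the right side at most $1/8$. Then $T\varepsilon\asymp T^{1-\alpha\nu/(\nu+d_1)}$. Since $\alpha<\alpha_0=\frac{\nu+d_1}{2\nu+d_1}$, this exponent exceeds $\alpha_0$.

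For large $T$ we thus have $T\varepsilon\ge8T^\alpha$, and so $\mathbb P_0(Z\ge T/2)\le1/4$. Pinsker's inequality gives $\mathbb P_W(Z<T/2)\ge1/2$. Against the constant opponents every round has nonnegative regret, and under $r_W$ each play outside $\mathcal A_+$ costs at least $\varepsilon$. The expected regret is therefore at least $T\varepsilon/4$. ∎

## E Proof of Theorem 5

We apply Theorem 1 with $q_t=\delta_{b_t}$, and bound $\mathcal D$ for an arbitrary sequence $b_1,\dots,b_T$. Put

$$J=\lceil\log_2T\rceil+2,\qquad\rho=4\max_IR_{|I|}^*(\hat q_I)+3\sqrt T.$$

It suffices to show that $\mathcal D\le CJ^5\rho^2$.

Write $\mathcal H=\mathcal H_1\otimes\mathcal H_2$, with feature maps $\phi_1$ and $\phi_2$. Let

$$\Sigma_p=\sum_ap(a)\phi_1(a)\phi_1(a)^*,\qquad e(\lambda)=\max_p\operatorname{tr}\big[\Sigma_p(\Sigma_p+\mathrm{Id}/\lambda)^{-1}\big].$$

Then $e(1)\le1$, and $e(c\lambda)\le c\,e(\lambda)$ for $c\ge1$. The operator $M=\lambda^{-1}\,\mathrm{Id}\otimes\phi_2(b)\phi_2(b)^*$ satisfies $\langle h,Mh\rangle=\|h(\cdot,b)\|_{\mathcal H_1}^2/\lambda$. Hence $\Gamma(\delta_b,M)\le e(\lambda)$.

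**Step 1: An allocation.** Let $\lambda\in\{1,2,4,\dots,2^{J-1}\}$. Call a nonempty set $I\subseteq[T]$ *$\lambda$-coherent* if some $\chi\in\mathcal H_2$ satisfies

$$|\chi(b_t)|\ge1\ \text{ for all }t\in I,\qquad\|\chi\|^2\le|I|/\lambda .$$

Let $N_\lambda$ be the union of a maximal family of disjoint $\lambda$-coherent sets. It is empty for $\lambda=2^{J-1}>T$, because any such $\chi$ has norm at least 1.

For a unit vector $\chi$, the $j$-th largest value of $\chi(b_t)^2$ over $t\notin N_\lambda$ is less than $\lambda/j$. Otherwise the top $j$ rounds would form a further coherent set. Summing over $j$ gives

$$\sum_{t\notin N_\lambda}\phi_2(b_t)\phi_2(b_t)^*\preceq\lambda J\cdot\mathrm{Id}.$$

Let $\lambda_t$ be the smallest $\lambda$ with $t\notin N_\lambda$. There are $J$ values of $\lambda$, so the operators

$$M_t=(J^2\lambda_t)^{-1}\,\mathrm{Id}\otimes\phi_2(b_t)\phi_2(b_t)^*$$

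sum to at most $\mathrm{Id}$. If $\lambda_t>1$, then $t\in N_{\lambda_t/2}$. Therefore

$$\mathcal D\le J^2\sum_te(\lambda_t)\le J^2\Big(T+2\sum_\lambda|N_\lambda|\,e(\lambda)\Big).\tag{5}$$

**Step 2: A hard subsequence.** Fix $\lambda$ with $N=N_\lambda\ne\emptyset$. Sum the functions that certify its coherent sets with independent random signs, and call the result $\chi$. Then $\mathbb E\|\chi\|^2\le|N|/\lambda$.

Fix $t\in N$ and condition on all signs except that of the set containing $t$. At least one value of the remaining sign gives $|\chi(b_t)|\ge1$. By symmetry, $\mathbb P(\chi(b_t)\ge1)\ge1/4$. So some choice of signs satisfies

$$\#\{t\in N:\chi(b_t)\ge1\}-\frac\lambda8\|\chi\|^2\ge\frac{|N|}8 .$$

For this choice, the count is at least $|N|/8$, and $\|\chi\|^2\le8|N|/\lambda$. In particular, all values of $\chi$ are below $2^J$.

Select the most populated range $[2^j,2^{j+1})$ with $0\le j<J$, and divide $\chi$ by $2^j$. We obtain a set $I$ of size $n\ge|N|/(8J)$ such that

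$$1\le\chi(b_t)\le2\ \text{ for all }t\in I,\qquad\|\chi\|^2\le64Jn/\lambda .$$

**Step 3: Comparison with the benchmark.** Take $p$ from Lemma 4 with horizon $n$, distribution $\hat q_I$, and $S=\mathcal A$. Applying that lemma to $h=\pm g\otimes\chi$ gives, for all $g\in\mathcal H_1$ and all $a$,

$$n^2g(a)^2\le64Jn\rho^2\big(\langle g,\Sigma_pg\rangle+\|g\|^2/\lambda\big).$$

Equivalently,

$$m:=\max_a\big\langle\phi_1(a),(\Sigma_p+\mathrm{Id}/\lambda)^{-1}\phi_1(a)\big\rangle\le64J\rho^2/n .$$

We claim that $e(\lambda)\le4m$. Let $Q$ project onto the eigenspaces of $\Sigma_p$ with eigenvalue at most $1/\lambda$. Since $\operatorname{tr}[\Sigma_p(\Sigma_p+\mathrm{Id}/\lambda)^{-1}]\le m$, the rank of $\mathrm{Id}-Q$ is at most $2m$. Since $(\Sigma_p+\mathrm{Id}/\lambda)^{-1}\succeq\lambda Q/2$, every distribution $p'$ satisfies $\lambda\operatorname{tr}(Q\Sigma_{p'})\le2m$.

The operator $\Sigma_{p'}(\Sigma_{p'}+\mathrm{Id}/\lambda)^{-1}$ is bounded both by $\mathrm{Id}$ and by $\lambda\Sigma_{p'}$. Splitting its trace along $\mathrm{Id}-Q$ and $Q$ proves the claim.

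It follows that

$$|N_\lambda|\,e(\lambda)\le8Jn\cdot4m\le2048J^2\rho^2.$$

Substituting into (5) gives $\mathcal D\le CJ^5\rho^2$, as required. ∎
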